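# Minimax Rates, up to Logarithmic Factors, for the Auxiliary Function of a Spiky Coefficient in Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spiky coefficient in function-on-function regression can be written as a derivative of a smoother auxiliary function. We ask how accurately this function can be estimated from $n$ fully observed pairs of curves. The predictor satisfies a fourth-moment condition, and its covariance is unknown apart from two-sided bounds relative to a Sobolev-type norm. The coefficient may be a generalized function, and $k$ basis functions approximate it with error $O(k^{-r})$ in the prediction norm. For $r\ge 1/2$, the minimax rate is the same as with a known covariance, and it is parametric after enough integration. For $r<1/2$, integration stops helping at an explicit order. Beyond that order, the minimax mean squared error is, up to a power of $\log n$,

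$$n^{-2r}\exp\{-\sqrt{8r(1-2r)\tau\log n}\},$$

where $\tau$ is an explicit function of the ratio of the covariance bounds. No nonzero linear transformation of the coefficient that is continuous in the prediction norm can be estimated faster. We also find the corresponding rate for a continuous linear functional whose Riesz representer has a given regularity. The upper bounds use a one-pass iteration tuned to the class. The lower bounds hold for Gaussian data.

*Key words and phrases:* Auxiliary function, function-on-function regression, minimax rate, spiky functional data, unknown covariance.

## 1. Introduction

The function-on-function (FOF) linear model relates a response curve to a predictor curve through

$$Y(t)=\mathfrak U(t)+\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le 1. \tag{1.1}$$

For spectra and other curves with fine local structure, $\mathfrak B$ need not be smooth or sparse. Luo and Qi (2023) proposed writing $\mathfrak B=D_s^{d_1}D_t^{d_2}\beta$ and estimating the smoother *auxiliary function* $\beta$. They bounded the errors of the fitted and predicted responses, but gave no rate for $\beta$ itself. They also suggested that operators other than integration might produce useful auxiliary functions.

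This leaves a basic question about their approach. How much easier to estimate is $\beta$ than $\mathfrak B$, and can a suitable operator always turn a spiky coefficient into a well-estimated object?

For square-integrable slopes and scalar responses, minimax rates are known for the slope and for its linear functionals. Cai and Hall (2006) and Hall and Horowitz (2007) measure regularity in the eigenbasis of the predictor covariance. Cardot and Johannes (2010), Comte and Johannes (2012) and Johannes and Schenk (2013) use a fixed basis, with a link condition on the square of the covariance operator. For the FOF model, Yan and Yao (2026) obtain minimax prediction rates for coefficients in a reproducing kernel space. Kneip, Liebl and Otto (2026) study a structured model with a concurrent effect. These results do not cover a general coefficient that is only a derivative of a function.

We treat such coefficients under a fourth-moment condition and two-sided bounds on the covariance. An index $r>0$ measures the joint regularity of the coefficient and the predictor. With a known covariance, enough integration gives mean squared error of order $1/n$ for every $r$. With an unknown covariance, we show that this is possible if and only if $r\ge1/2$. For $r<1/2$ there is a floor, common to all nonzero linear operators that are continuous in the prediction norm. The floor is not a power of $n$, and we determine it up to logarithmic factors.

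The closest earlier work lies outside functional data analysis. Kong and Valiant (2018) estimate explained variance with fewer observations than variables, by approximating the inverse covariance with a polynomial. Verzelen and Gassiat (2018) prove impossibility results for signal strength under an unknown covariance. For nonparametric functionals, the rates of Robins et al. (2008) below the root-$n$ threshold use smoothness of the design density. Liu et al. (2017) remove that requirement above the threshold.

We take from this literature the idea of unbiasedly estimating a polynomial approximation to an inverse. Our iteration combines the heavy-ball method (Polyak (1964)) with the growing resolution of cascadic multigrid (Bornemann and Deuflhard (1996)). Two further steps identify the constant in the rate. An energy identity shows that acceleration survives when the resolution changes at every step. A matching lower bound hides a chain of correlations across many frequency bands.

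Section 2 presents the estimator and the results for one predictor, and Section 3 allows several. Section 4 discusses limitations. The proofs are in the Supplementary Material, which follows Section 4.

## 2. FOF Regression with One Predictor

We observe $n$ independent copies of $(X,Y)$. Differencing disjoint pairs of observations and dividing by $\sqrt2$ removes the intercept and preserves the conditions below. We therefore take $\mathfrak U=0$.

### 2.1. The auxiliary function for given orders $d_1$ and $d_2$

Let $\omega_j=(j-1/2)\pi$ and $e_j(s)=\sqrt2\sin(\omega_js)$ for $j\ge1$. We identify a coefficient with a formal series $\mathfrak B(s,t)=\sum_je_j(s)b_j(t)$, where $b_j\in L_2[0,1]$. Fix $\alpha>1/2$, which describes the smoothness of $X$, and put

$$Z_j=\omega_j^{\alpha}\int_0^1X(s)e_j(s)\,ds,\qquad \theta_j=\omega_j^{-\alpha}b_j .$$

For a real sequence $h$ and a sequence $\theta$ of numbers or functions, write $\langle h,\theta\rangle=\sum_jh_j\theta_j$ and $\|\theta\|^2=\sum_j\|\theta_j\|^2$. Matrices act on the index $j$. The model becomes

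$$Y=\langle Z,\theta\rangle+\varepsilon. \tag{2.1}$$

Let $\mathbf e_j$ be the $j$th unit sequence, let $P_k$ keep the first $k$ entries of a sequence, and define

$$\|\theta\|_{(r)}=\sup_{k\ge0}\,(k+1)^r\|(I-P_k)\theta\| .$$

Fix positive constants $\lambda_-<\lambda_+$, $M\ge3\lambda_+^2$, $\sigma$, $R$ and $r$.

**Condition 1.** *The sequence $Z$ has mean zero, and its covariance $S$ satisfies $\lambda_-I\preceq S\preceq\lambda_+I$. For every finitely supported $h$, $\mathrm E\langle h,Z\rangle^4\le M\|h\|^4$. The error satisfies $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\|\varepsilon\|^2\mid X)\le\sigma^2$.*

**Condition 2.** $\|\theta\|_{(r)}\le R$.

Let $\mathcal P_r$ be the set of laws satisfying both conditions. The series in (2.1) then converges in mean square, and $\|\theta\|$ is equivalent to the prediction norm $\{\mathrm E\|\langle Z,\theta\rangle\|^2\}^{1/2}$.

Condition 1 does not specify the eigenfunctions of $X$. For example, its requirements on $Z$ hold with $\alpha=1$ for a Brownian motion with any deterministic local variance between $\lambda_-$ and $\lambda_+$.

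A square-integrable $\mathfrak B$ has $\|\theta\|_{(r)}<\infty$ for $r=\alpha>1/2$. If the norms $\|b_j\|$ are merely bounded, this holds for $r=\alpha-1/2$. The latter case includes points of impact, the concurrent coefficient $\delta(s-t)$, and oscillations of equal size at all frequencies. It gives $r<1/2$ when $X$ is rougher than Brownian motion.

Let $\mathcal If(t)=\int_0^tf$. For nonnegative integers $d_1$ and $d_2$, set $u=d_1-\alpha$ and

$$\beta(s,t)=\sum_{j\ge1}\omega_j^{-u}\sqrt2\sin(\omega_js-d_1\pi/2)\,(\mathcal I^{d_2}\theta_j)(t). \tag{2.2}$$

Then $D_s^{d_1}D_t^{d_2}\beta=\mathfrak B$ term by term, and (2.2) fixes the constants of integration. The functions $\sqrt2\sin(\omega_js-d_1\pi/2)$ are orthonormal, so

$$\|\beta\|^2=\sum_j\omega_j^{-2u}\|\mathcal I^{d_2}\theta_j\|^2. \tag{2.3}$$

This is finite on $\mathcal P_r$ when $u>-r$.

### 2.2. Estimation procedure

Define

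$$\rho=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\qquad \tau=\log(1/\rho),\qquad \eta=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}.$$

A *schedule* consists of disjoint batches of observations, of sizes $m_1,\dots,m_J$, and resolutions $k_1\le\dots\le k_J$. Let $\mathbb E_l$ be the average over batch $l$. Starting from $\theta^{(0)}=\theta^{(-1)}=0$, compute

$$\theta^{(l)}=\theta^{(l-1)}+\rho^2(\theta^{(l-1)}-\theta^{(l-2)})+\eta P_{k_l}\mathbb E_l\big[Z\{Y-\langle Z,\theta^{(l-1)}\rangle\}\big], \tag{2.4}$$

and return $\widehat\theta=\theta^{(J)}$. We estimate $\beta$ by inserting the leading entries of such estimates in (2.2).

We also consider a single functional $\psi=\langle g,\theta\rangle$, where $g$ is a known square-summable sequence. It is the change in the mean response when $X$ is shifted by the curve $\sum_j\omega_j^{-\alpha}g_je_j$. Its Riesz representer is $\gamma=S^{-1}g$. We estimate $\gamma$ by (2.4), with the bracket replaced by $g-Z\langle Z,\gamma^{(l-1)}\rangle$.

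Following the sample splitting of Newey and Robins (2018), we compute $\widehat\theta$ and $\widehat\gamma$ on separate thirds of the sample. With $\mathbb E_*$ the average over the last third, put

$$\widehat\psi=\langle g,\widehat\theta\rangle+\mathbb E_*\big[\langle\widehat\gamma,Z\rangle\{Y-\langle Z,\widehat\theta\rangle\}\big]. \tag{2.5}$$

### 2.3. Asymptotic results

Below, $c$ and $C$ are positive constants that may depend on the class and the target, but not on $n$ or on the law within the class. All bounds hold for sufficiently large $n$. Define

$$\Phi_n=\begin{cases}n^{-2(r+u)/(2r+1)},&u<1/2,\\ n^{-1}\log n,&u=1/2,\\ n^{-1},&u>1/2,\end{cases}$$

and, for $0<\nu<1/2$,

$$\Psi_n(\nu)=n^{-2\nu}\exp\Big\{-\sqrt{8\nu(1-2\nu)\tau\log n}\Big\}.$$

**Theorem 1.** *Let $u=d_1-\alpha>-r$, and let $\mathcal R_n=\inf_{\widehat\beta}\sup_{\mathcal P_r}\mathrm E\|\widehat\beta-\beta\|^2$, where the infimum is over all estimators.*

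*(a) If $r\ge1/2$ or $u\le2r^2$, then $c\Phi_n\le\mathcal R_n\le C\Phi_n$.*

*(b) If $r<1/2$ and $u>2r^2$, then*

$$c\,\Psi_n(r)\le\mathcal R_n\le C(\log n)^5\,\Psi_n(r).$$

*(c) If estimators may use the true $S$, the minimax risk is of order $\Phi_n$ in both cases.*

*The lower bounds remain valid when $(X,Y)$ is restricted to be Gaussian.*

Thus $\mathcal R_n=O(1/n)$ if and only if $r\ge1/2$ and $d_1>\alpha+1/2$. In particular, suppose that $\mathfrak B$ is square integrable and $\alpha<3/2$. Under Condition 1, the auxiliary function with $d_1=2$, the order selected in the first data example of Luo and Qi (2023), is then estimable at the parametric rate.

For rougher coefficients, the orders $d_1>\alpha+2r^2$ all have the same risk up to logarithmic factors. Take $\alpha=3/4$ and $r=1/4$. With a known covariance, the risk is of order $n^{-2/3}$ for $d_1=1$ and $n^{-1}$ for $d_1\ge2$. With an unknown covariance, it is $n^{-1/2}\exp(-\sqrt{\tau\log n})$, up to logarithmic factors, for every $d_1\ge1$.

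The exponential factor in $\Psi_n$ is smaller than every negative power of $\log n$, so part (b) identifies the constant in its exponent. Attaining this factor requires more basis functions than observations, because an estimator that uses only $(Z_1,\dots,Z_k,Y)$ has maximal risk at least $ck^{-2r}$. To see this, take

$$S=\tfrac12(\lambda_++\lambda_-)I+\tfrac12(\lambda_+-\lambda_-)(\mathbf e_1\mathbf e_{k+1}^{\mathrm T}+\mathbf e_{k+1}\mathbf e_1^{\mathrm T}).$$

Let $(Z,Y)$ be Gaussian, with $Y$ constant in $t$, $\mathrm{var}(Y)=\sigma^2$ and $\mathrm{cov}(Z,Y)=\pm\epsilon k^{-r}\mathbf e_{k+1}$. For small $\epsilon$, both laws belong to $\mathcal P_r$. They agree on $(Z_1,\dots,Z_k,Y)$, while their values of $\theta_1$ differ by at least $ck^{-r}$.

One may have more information about the covariance than Condition 1 provides. For a functional, a natural way to express it is through the regularity of the Riesz representer. Fix $q\ge0$, a sequence $g\ne0$ with $\|g\|_{(q)}<\infty$, and $R_g\ge2\|g\|_{(q)}/\lambda_-$. Let $\mathcal P_{r,q}$ consist of the laws in $\mathcal P_r$ with $\|S^{-1}g\|_{(q)}\le R_g$. Note that $\mathcal P_{r,0}=\mathcal P_r$.

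**Theorem 2.** *Let $\nu=r+q$ and $\mathcal R_n(g)=\inf_{\widehat\psi}\sup_{\mathcal P_{r,q}}\mathrm E\|\widehat\psi-\langle g,\theta\rangle\|^2$.*

*(a) If $\nu\ge1/2$, then $c/n\le\mathcal R_n(g)\le C/n$.*

*(b) If $\nu<1/2$, then $c\,\Psi_n(\nu)\le\mathcal R_n(g)\le C(\log n)^9\,\Psi_n(\nu)$.*

*The lower bounds remain valid for Gaussian data.*

The lower bound holds for each fixed $g$. Its proof therefore also shows that changing the auxiliary operator cannot remove the floor.

**Corollary 1.** *Let $r<1/2$. Let $\mathcal A$ be a fixed nonzero linear map into a normed space, continuous in the prediction norm. Then every estimator of $\mathcal A\theta$ has maximal mean squared error at least $c\Psi_n(r)$ over $\mathcal P_r$.*

### 2.4. Choice of tuning parameters and the number of basis functions

Let $C_0\ge1$ be the constant in Lemma S2, which depends only on the constants of the class. We use two schedules.

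*Schedule A* keeps the resolution below the batch size:

$$J=\lceil\log^2n\rceil,\qquad m_l=\Big\lfloor\frac n{2(J-l+1)^2}\Big\rfloor,\qquad k_l=\Big\lfloor\frac{m_l}{2C_0}\Big\rfloor .$$

*Schedule B* allows the variance to grow by a factor $e^B$, where $0\le B\le\log n$. With $C_1=(r+\sqrt{2r\tau})/\tau$, all batches have size $m=\lfloor n/(C_1\log n)\rfloor$, and

$$k_l=\lceil e^{l\tau/r}\rceil,\qquad J=\Big\lfloor\frac{r\log\{m/(4C_0)\}+\sqrt{2r\tau B}}{\tau}\Big\rfloor-1 .$$

Each schedule uses at most $n$ observations. We describe the resulting estimates through

$$\mathrm{Bias}(\widehat\theta)=\|\mathrm E\widehat\theta-\theta\|,\qquad \mathrm{Var}(\widehat\theta)=\sup_{\|h\|\le1}\mathrm E\|\langle h,\widehat\theta-\mathrm E\widehat\theta\rangle\|^2,\qquad \mathrm{MSE}(\widehat\theta)=\mathrm E\|\widehat\theta-\theta\|^2 .$$

Here $\mathrm{Var}$ is the largest variance in one fixed direction.

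**Proposition 1.** *Under Conditions 1 and 2, Schedule A gives*

$$\mathrm{Bias}\le Cn^{-r},\qquad \mathrm{Var}\le C/n,\qquad \mathrm{MSE}\le C .$$

*Uniformly in $0\le B\le\log n$, Schedule B gives*

$$\mathrm{Bias}\le C(\log n)^{2+r}n^{-r}e^{-\sqrt{2r\tau B}},\qquad \mathrm{Var}\le \frac{Ce^B\log n}{n},\qquad \mathrm{MSE}\le Ce^B .$$

*On $\mathcal P_{r,q}$ with $q>0$, the same bounds hold for $\widehat\gamma$, with $q$ in place of $r$ throughout.*

The shape of $\Psi_n$ can be read from Schedule B. Each step multiplies the bias by about $\rho$ and the resolution by $\rho^{-1/r}$. Once the resolution exceeds the batch size, step $l$ also multiplies the variance bound by about $k_l/m$. Taking $N$ such steps gains a factor $e^{-\tau N}$ in bias and costs about $e^{\tau N^2/(2r)}$ in variance. Balancing the two gives $\Psi_n(r)$.

## 3. FOF Regression with Multiple Predictors

Consider a fixed number $p$ of functional predictors with a common index $\alpha$. Interleave their scores into one sequence $Z$, do the same with their coefficients, and impose Conditions 1 and 2 on the combined sequences. Theorem 2 and Corollary 1 hold unchanged, because their proofs refer only to (2.1). Theorem 1 holds for the sum of the $p$ squared errors, because its proof needs only weights of order $j^{-2u}$ in (2.3).

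We may also include a centered scalar covariate as the first entry of $Z$:

$$Y(t)=Z_1\theta_1(t)+\sum_{l=1}^p\int_0^1X_l(s)\mathfrak B_l(s,t)\,ds+\varepsilon(t).$$

For $g=\mathbf e_1$, the later entries of $S^{-1}g$ are proportional to the coefficients in the linear regression of $Z_1$ on the curves. Hence $q$ measures the regularity of that regression. Theorem 2 shows when adjusting for spiky effects destroys the parametric rate.

**Corollary 2.** *Let $g=\mathbf e_1$ and $R_g\ge2/\lambda_-$. The effect $\theta_1$ can be estimated with mean squared error $O(1/n)$, uniformly over $\mathcal P_{r,q}$, if and only if $r+q\ge1/2$.*

## 4. Conclusion

Under Conditions 1 and 2, passing to an auxiliary function delivers its full benefit when $r\ge1/2$. Below this threshold, the unknown covariance imposes the floor $\Psi_n(r)$. Integration reaches the floor up to logarithmic factors, and no continuous linear operator passes it.

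Several limitations remain. The logarithmic gaps in Theorems 1(b) and 2(b) are open. The estimators use $\alpha$, the regularity indices and the constants of the class, and we have not studied adaptation or discretely observed curves. The lower bounds concern the whole class, so sparse coefficients or structured covariances may permit faster rates. Finally, the gain from Schedule B is asymptotic, and we have not assessed it numerically.

## Supplementary Material

### S1. Upper bounds

Since $\eta\lambda_\pm=(1\pm\rho)^2$, we can write

$$\eta S=(1+\rho^2)I-2\rho T,\qquad T=T^{\mathrm T},\quad\|T\|\le1. \tag{S1}$$

Put $\Pi_l=P_{k_l}$ and $\Pi_0=\Pi_{-1}=0$.

**Lemma S1.** *Fix $i\ge1$. Define linear maps $G_{l,i}$ by $G_{l,i}h=y_l$, where $y_{i-1}=0$, $y_i=\Pi_ih$ and*

$$y_l=2\rho\,\Pi_lTy_{l-1}-\rho^2y_{l-2},\qquad l>i .$$

*Then $\|G_{l,i}\|\le(l-i+1)\rho^{l-i}$.*

*Proof.* Let $z_l=\rho^{i-l}y_l$, so that $z_l+z_{l-2}=2\Pi_lTz_{l-1}$. The projections are nested, so $z_l$ lies in the range of $\Pi_l$. Define

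$$\mathcal E_l=\|z_l\|^2+\|z_{l-1}\|^2-2\langle z_l,Tz_{l-1}\rangle .$$

For $l>i$,

$$\mathcal E_l-\mathcal E_{l-1}=\langle z_l-z_{l-2},\,z_l+z_{l-2}-2Tz_{l-1}\rangle=-2\langle z_l-z_{l-2},(I-\Pi_l)Tz_{l-1}\rangle=0 .$$

Hence $(\|z_l\|-\|z_{l-1}\|)^2\le\mathcal E_l=\mathcal E_i\le\|h\|^2$, and $\|z_l\|\le(l-i+1)\|h\|$. ∎

The same norm bound holds for sequences of functions, by expansion in an orthonormal basis of $L_2[0,1]$.

**Lemma S2.** *Let $\vartheta_l=(I-\Pi_l)\theta$ and $a_l=(l+1)\rho^l$. There is a constant $C_0\ge1$ such that every schedule satisfies*

$$\mathrm{Bias}(\widehat\theta)\le\|\vartheta_J\|+3\sum_{l=1}^Ja_{J-l}\|\vartheta_{l-2}\|,\qquad \mathrm{Var}(\widehat\theta)\le C\Gamma_J\sum_{l=1}^J\frac{a_{J-l}^2}{m_l},\qquad \mathrm{MSE}(\widehat\theta)\le\Gamma_J,$$

*where*

$$\Gamma_J=2C_0\prod_{l=1}^J\max\Big\{1,\ 2C_0\max_{i\le l}\frac{k_i}{m_i}\Big\}.$$

*The same holds for $\widehat\gamma$, with $\gamma$ in place of $\theta$.*

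*Proof.* For fixed $h$ and $\delta$, Condition 1 gives

$$\mathrm E\big[\langle h,Z\rangle^2\|\varepsilon-\langle Z,\delta\rangle\|^2\big]\le(\lambda_+\sigma^2+M\|\delta\|^2)\|h\|^2. \tag{S2}$$

Indeed, the cross term vanishes. For the term in $\delta$, expand in an orthonormal basis of $L_2[0,1]$ and apply the Cauchy–Schwarz inequality to each coordinate.

Let $\delta_l=\theta^{(l)}-\theta$ and

$$\zeta_l=\Pi_l\mathbb E_l\big[Z\{\varepsilon-\langle Z,\delta_{l-1}\rangle\}\big]+\Pi_lS\delta_{l-1}.$$

The batches are independent, so the $\zeta_l$ are martingale differences. Put $M_l=\max_{0\le i\le l}(1+\mathrm E\|\delta_i\|^2)$. By (S2),

$$\mathrm E\|\langle h,\zeta_l\rangle\|^2\le\frac{CM_{l-1}\|h\|^2}{m_l},\qquad \mathrm E\|\zeta_l\|^2\le\frac{Ck_lM_{l-1}}{m_l}. \tag{S3}$$

Write $\bar\delta_l=\Pi_l\delta_l$, so that $\delta_l=\bar\delta_l-\vartheta_l$. Subtracting $\theta$ from (2.4), applying $\Pi_l$ and using (S1), we obtain

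$$\bar\delta_l=2\rho\,\Pi_lT\bar\delta_{l-1}-\rho^2\bar\delta_{l-2}+f_l+\eta\zeta_l,\qquad f_l=\Pi_l(\rho^2\vartheta_{l-2}-2\rho T\vartheta_{l-1}).$$

Here $f_l$ is deterministic and $\|f_l\|\le3\|\vartheta_{l-2}\|$. By linearity,

$$\delta_l=-\vartheta_l+\sum_{i=1}^lG_{l,i}f_i+\eta\sum_{i=1}^lG_{l,i}\zeta_i. \tag{S4}$$

Lemma S1 now gives the bias bound. It also gives $\|\mathrm E\delta_l\|\le C$ for every $l$, because $\sum_la_l<\infty$.

The terms of the last sum in (S4) are orthogonal. Hence (S3) yields, for a suitable $C_0\ge M_0$,

$$M_l\le C_0+C_0\Big(\max_{i\le l}\frac{k_i}{m_i}\Big)M_{l-1}.$$

Since $\Gamma_{l-1}\ge2C_0$ and $1/2+x\le\max(1,2x)$, induction gives $M_l\le\Gamma_l$. For the variance bound, apply the first inequality in (S3) to $G_{J,l}^{\mathrm T}h$ and sum over $l$.

For $\widehat\gamma$, the recursion is the same with $\zeta_l=\Pi_l\{S\gamma^{(l-1)}-\mathbb E_l[Z\langle Z,\gamma^{(l-1)}\rangle]\}$. The fourth-moment condition and $\|\gamma\|\le R_g$ again give (S3). ∎

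**Proof of Proposition 1.** In Schedule A, $\Gamma_J=2C_0$ and $m_l\ge n/\{4(J-l+1)^2\}$. This gives the variance and MSE bounds. For $l\ge3$,

$$\|\vartheta_{l-2}\|\le Cn^{-r}(J-l+3)^{2r},$$

and these terms sum to $O(n^{-r})$ against $a_{J-l}$. The terms $l=1,2$ are $O(J\rho^J)=o(n^{-r})$, and $\|\vartheta_J\|\le Cn^{-r}$.

In Schedule B, put $\ell=\log\{m/(4C_0)\}$. Then $J\le C_1\log n$ and

$$\tau(J+1)\le r\ell+\sqrt{2r\tau B}\le\tau(J+2).$$

Since $\|\vartheta_l\|\le R\rho^l$, the bias is at most

$$CJ^2\rho^J\le C(\log n)^2m^{-r}e^{-\sqrt{2r\tau B}}.$$

Since $k_l\le2e^{l\tau/r}$, comparison of a sum with an integral gives

$$\log\frac{\Gamma_J}{2C_0}\le\sum_{l=1}^J\Big(\frac{l\tau}r-\ell\Big)_+\le\frac r{2\tau}\Big(\frac{(J+1)\tau}r-\ell\Big)_+^2\le B .$$

The remaining bounds follow from Lemma S2. The proof for $\widehat\gamma$ is identical. ∎

We will use one elementary observation. If $B=(1-2\nu)\log n+O(\sqrt{\log n})$, then $\sqrt B=\sqrt{(1-2\nu)\log n}+O(1)$, and so

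$$n^{-2\nu}e^{-\sqrt{8\nu\tau B}}\le C\Psi_n(\nu). \tag{S5}$$

**Proof of the upper bounds in Theorem 1.** By (2.3), it suffices to bound $\sum_jj^{-2u}\mathrm E\|\widehat\theta_j-\theta_j\|^2$. Let $K=\lceil n^{1/(2r+1)}\rceil$, and estimate $\theta_j$ by zero for $j>K$. Summing over dyadic blocks and using $r+u>0$, we have

$$\sum_{j>K}j^{-2u}\|\theta_j\|^2\le CK^{-2(r+u)}\le C\Phi_n,\qquad \frac1n\sum_{j\le K}j^{-2u}\asymp\Phi_n. \tag{S6}$$

(a) Use Schedule A for $j\le K$. The variance contributes $O(\Phi_n)$ by (S6). If $u\le0$, the squared bias contributes at most $CK^{-2u}n^{-2r}\le CK^{-2(r+u)}$. If $u>0$, it contributes at most $Cn^{-2r}$, which is $O(\Phi_n)$ when $r\ge1/2$ or $u\le2r^2$.

(b) Here $u>0$, and $\Phi_n$ is smaller than $\Psi_n(r)$ by a power of $n$. Let

$$K_0=\big\lceil\{n^{2r}\Psi_n(r)\}^{-1/(2u)}\big\rceil=e^{O(\sqrt{\log n})},\qquad e^B=n\Psi_n(r)/K_0 .$$

Use Schedule A for $K_0<j\le K$. These entries contribute at most $C(\Phi_n+K_0^{-2u}n^{-2r})\le C\Psi_n(r)$. Use Schedule B for $j\le K_0$. By Proposition 1 and (S5), these entries contribute at most

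$$\frac{CK_0e^B\log n}n+C(\log n)^{4+2r}n^{-2r}e^{-\sqrt{8r\tau B}}\le C(\log n)^5\Psi_n(r).$$

(c) The sample mean of $\langle S^{-1}\mathbf e_j,Z\rangle Y$ is unbiased for $\theta_j$, and its variance is at most $C/n$ by (S2). Use it for $j\le K$ and apply (S6). ∎

**Proof of the upper bounds in Theorem 2.** Use Schedule A in case (a). In case (b), use Schedule B and let $e^B=n\Psi_n(\nu)$.

If $q=0$, the estimator $\langle g,\widehat\theta\rangle$ has risk at most $\|g\|^2(\mathrm{Bias}^2+\mathrm{Var})$. Proposition 1 and (S5) give the result.

If $q>0$, use (2.5). Put $\delta=\widehat\theta-\theta$ and $\delta'=\widehat\gamma-\gamma$. Given the first two thirds of the sample, $\widehat\psi-\psi$ has mean $-\langle S\delta',\delta\rangle$. By (S2), its conditional variance is at most $C\|\widehat\gamma\|^2(1+\|\delta\|^2)/n$. Split $\delta$ into its mean and its centered part, and use the independence of $\delta$ and $\delta'$. This gives

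$$\begin{aligned}\mathrm E\|\widehat\psi-\psi\|^2\le C\Big[&\mathrm{Bias}(\widehat\theta)^2\{\mathrm{Bias}(\widehat\gamma)^2+\mathrm{Var}(\widehat\gamma)\}+\mathrm{MSE}(\widehat\gamma)\mathrm{Var}(\widehat\theta)\\&+n^{-1}\{1+\mathrm{MSE}(\widehat\gamma)\}\{1+\mathrm{MSE}(\widehat\theta)\}\Big].\end{aligned}$$

In case (a), the right side is $O(n^{-2\nu}+n^{-1})=O(n^{-1})$.

In case (b), run Schedule B with $rB/\nu$ for $\widehat\theta$ and $qB/\nu$ for $\widehat\gamma$. The two bias exponents add to

$$\sqrt{2r^2\tau B/\nu}+\sqrt{2q^2\tau B/\nu}=\sqrt{2\nu\tau B}.$$

The risk is therefore at most $C(\log n)^{8+2\nu}n^{-2\nu}e^{-\sqrt{8\nu\tau B}}+Ce^B(\log n)/n$. Apply (S5). ∎

### S2. Lower bounds

Write TV for total variation distance and KL for Kullback–Leibler divergence. We use four standard facts about a density $\pi\propto e^{-U}$ on Euclidean space with $\nabla^2U\succeq I/2$. The first three are in Bakry, Gentil and Ledoux (2014, Chapters 4 and 5), and the last follows from Prékopa (1973).

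- **(F1)** $\mathrm{var}_\pi f\le2\,\mathrm E_\pi\|\nabla f\|^2$.
- **(F2)** $\mathrm{KL}(\pi'\,\|\,\pi)\le\mathrm E_{\pi'}\|\nabla\log(\pi'/\pi)\|^2$.
- **(F3)** If $f$ is 1-Lipschitz, then $\pi(f\ge\mathrm E_\pi f+x)\le e^{-x^2/4}$ for $x\ge0$.
- **(F4)** The marginal and conditional densities of $\pi$ satisfy the same convexity bound.

The next lemma says that little information about a sign can cross a weakly coupled chain. Its marginalization step is familiar from spin systems; see Otto and Reznikoff (2007).

**Lemma S3.** *Let $x_0,\dots,x_N\in\mathbb R^n$ have joint density proportional to $e^{-U}$, where $U=\sum_{i=1}^NU_i(x_{i-1},x_i)$ and each $U_i$ is twice continuously differentiable with bounded Hessian. Suppose that $U(-x)=U(x)$, $\nabla^2U\succeq I/2$ and $\|\nabla_{x_{i-1}}\nabla_{x_i}U_i\|\le\kappa_i$ everywhere. Then the laws of $(x_0,x_N)$ and $(x_0,-x_N)$ are within TV distance $\sqrt n\prod_{i=1}^N(2\kappa_i)$.*

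*Proof.* If $N\ge2$, integrating out $x_1$ replaces $U_1+U_2$ by $U'(x_0,x_2)=-\log\int e^{-U_1-U_2}dx_1$. Differentiation under the integral gives

$$\nabla_{x_0}\nabla_{x_2}U'=-\mathrm{cov}(\nabla_{x_0}U_1,\nabla_{x_2}U_2),$$

where the covariance is under the conditional law of $x_1$. By (F1), (F4) and the Cauchy–Schwarz inequality, this matrix has norm at most $2\kappa_1\kappa_2$. The other blocks of $\nabla^2U'$ are bounded in the same way. The shorter chain thus satisfies the hypotheses again.

By induction, $(x_0,x_N)$ has an even density $\pi\propto e^{-V}$ with

$$\nabla^2V\succeq I/2,\qquad \|\nabla_{x_0}\nabla_{x_N}V\|\le\kappa:=2^{N-1}\prod_i\kappa_i .$$

By evenness, the conditional law of $-x_N$ given $x_0$ is $\pi(\cdot\mid-x_0)$. Fact (F2) gives

$$\mathrm{KL}\{\pi(\cdot\mid x_0)\,\|\,\pi(\cdot\mid-x_0)\}\le\sup_z\|\nabla_zV(x_0,z)-\nabla_zV(-x_0,z)\|^2\le4\kappa^2\|x_0\|^2 .$$

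Since $x_0$ has mean zero, (F1) gives $\mathrm E\|x_0\|^2\le2n$. The divergence between the joint laws is thus at most $8n\kappa^2$. Pinsker's inequality bounds their TV distance by $2\kappa\sqrt n$. ∎

**Proposition S1.** *In the setting of Theorem 2, let $\nu<1/2$ and let the response be real valued. Over the Gaussian laws in $\mathcal P_{r,q}$, every estimator of $\langle g,\theta\rangle$ has maximal mean squared error at least $c\Psi_n(\nu)$.*

*Proof.* Put $\lambda=\lambda_+/\lambda_-$. For a small fixed $\epsilon>0$, we construct laws with

$$I\preceq S\preceq\lambda I,\quad \mathrm{var}(Y)\le2,\quad \|\theta\|_{(r)}\le C\epsilon,\quad \|S^{-1}g\|_{(q)}\le\|g\|_{(q)}+C\epsilon, \tag{S7}$$

where $C$ does not depend on $\epsilon$. Multiplying $Z$ by $\sqrt{\lambda_-}$ and $Y$ by $\sigma/\sqrt2$ then places them in $\mathcal P_{r,q}$, and changes the target by a constant factor. A large constant $A_0\ge1$, depending only on $\lambda$, is fixed before $\epsilon$.

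*Step 1. Frequency bands.* Let

$$J=\Big\lceil\sqrt{2\nu(1-2\nu)(\log n)/\tau}\Big\rceil+1 .$$

For $1\le i\le J$, put

$$\ell_i=\min\Big\{\frac{i\tau}q,\frac{(J+1-i)\tau}r\Big\},\qquad p_i=\lceil A_0ne^{\ell_i}\rceil,$$

where the first term of the minimum is infinite if $q=0$. The $\ell_i$ are the values at the integers of a tent function on $[0,J+1]$ with height $(J+1)\tau/\nu$. Their sum is at least its area minus its height. Together with the choice of $J$, this gives

$$\sum_{i=1}^J\ell_i\ge\frac{\tau(J^2-1)}{2\nu}\ge(1-2\nu)\log n,\qquad n^{-2\nu}\rho^{2J}\ge\rho^4\Psi_n(\nu). \tag{S8}$$

Fix $j_0$ with $g_{j_0}\ne0$. Immediately after $j_0$, place consecutive disjoint blocks of $p_i+1$ coordinates, in increasing order of $\ell_i$. In block $i$, choose a subspace $E_i$ of dimension $p_i$ orthogonal to $g$.

The $\ell_i$ come from at most two arithmetic progressions, with each term used at most once. Summing geometric series shows that block $i$ ends before coordinate $Cp_i$. It also shows that, for fixed $\mu>0$, $\sum_{i:p_i\ge x}p_i^{-2\mu}\le Cx^{-2\mu}$ for all $x>0$. Consequently,

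$$h_i\in E_i,\quad\|h_i\|\le(ne^{\ell_i})^{-\mu}\ \text{ for all }i\quad\Longrightarrow\quad\Big\|\sum_{i=1}^Jh_i\Big\|_{(\mu)}\le C. \tag{S9}$$

*Step 2. The prior.* Put

$$\epsilon_0=\epsilon n^{-q},\qquad\epsilon_1=\epsilon n^{-r},\qquad a_*=(\lambda-1)/4,\qquad a=(1-n^{-1/4})a_* .$$

Let $v_0=\epsilon_0\mathbf e_{j_0}$. For $1\le i\le J$, draw independent vectors $v_i\sim N(0,I/p_i)$ in $E_i$. These vectors are shared by all observations. Given them, each observation is generated as

$$Z=Z^0+\sqrt a\Big\{-w_0v_0+\sum_{i=1}^J(w_{i-1}-w_i)v_i\Big\},\qquad Y=Y^0-\epsilon_1w_J, \tag{S10}$$

where $Y^0$, $w_0,\dots,w_J$ and the entries of $Z^0$ are independent standard normal variables. The curve $X=\sum_j\omega_j^{-\alpha}Z_je_j$ is square integrable because $\alpha>1/2$.

Model (2.1) holds with $\theta=\epsilon_1\sqrt a\,S^{-1}v_J$ and an independent Gaussian error, and $\mathrm{var}(Y)\le2$. Let $Q_+$ be the law of the sample, averaged over the $v_i$. Let $Q_-$ be obtained by changing the sign of every response, which replaces $\theta$ by $-\theta$ and preserves $S$.

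Let $\mathcal V$ be the event that $|\,\|v_i\|^2-1|\le n^{-1/4}$ for $1\le i\le J$. Chebyshev's inequality gives $\mathrm P(\mathcal V^c)\le2J/\sqrt n\to0$.

*Step 3. Membership and separation on $\mathcal V$.* Let $\bar v_i=v_i/\|v_i\|$ and $\mathbf D=\mathrm{diag}(\|v_0\|,\dots,\|v_J\|)$. Let $\boldsymbol\Delta$ be tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. On the span of the orthonormal vectors $\bar v_0,\dots,\bar v_J$, the covariance $S$ has matrix

$$\mathbf A=I+a\mathbf D\boldsymbol\Delta\mathbf D .$$

On the orthogonal complement it is the identity. Since $0\preceq\boldsymbol\Delta\preceq4I$ and $a\mathbf D^2\preceq a_*I$, we have $I\preceq S\preceq\lambda I$.

We claim that

$$|(\mathbf A^{-1})_{il}|\le C\rho^{|i-l|},\qquad |(\mathbf A^{-1})_{0i}|\le C\epsilon_0\rho^i\quad(i\ge1),\qquad (\mathbf A^{-1})_{0J}\ge c\,\epsilon_0\rho^J. \tag{S11}$$

The first inequality is due to Demko, Moss and Smith (1984). To verify it, write $\mathbf A$ in the form (S1), with bounds $1$ and $\lambda$, and apply to $T$ the identity

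$$\frac{1-\rho^2}{1+\rho^2-2\rho x}=1+2\sum_{k\ge1}\rho^k\cos(k\arccos x),\qquad|x|\le1 .$$

The matrix $\cos(k\arccos T)$ has norm at most one. It is a polynomial of degree $k$ in a tridiagonal matrix, so its $(i,l)$ entry vanishes for $k<|i-l|$.

The second inequality follows from the first, because row zero of $\mathbf A\mathbf A^{-1}=I$ reads

$$\mathbf A_{00}(\mathbf A^{-1})_{0i}=a\epsilon_0\|v_1\|(\mathbf A^{-1})_{1i},\qquad i\ge1 .$$

For the third, Cramer's rule gives

$$(\mathbf A^{-1})_{0J}=\frac{\prod_{i=0}^{J-1}a\|v_i\|\|v_{i+1}\|}{\det\mathbf A}.$$

The numerator is at least $\epsilon_0a_*^J(1-n^{-1/4})^{2J}\ge\epsilon_0a_*^J/2$. Also,

$$\det\mathbf A=\det(I+a\boldsymbol\Delta^{1/2}\mathbf D^2\boldsymbol\Delta^{1/2})\le\det(I+a_*\boldsymbol\Delta).$$

Raising $\boldsymbol\Delta_{00}$ to 2 increases the last determinant. Since $2+1/a_*=\rho+1/\rho$, the resulting Toeplitz determinant equals

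$$a_*^{J+1}\sum_{l=0}^{J+1}\rho^{2l-J-1}\le\frac{(a_*/\rho)^{J+1}}{1-\rho^2}.$$

This proves (S11).

Now $\theta=\epsilon_1\sqrt a\,\|v_J\|\sum_{i=0}^J(\mathbf A^{-1})_{iJ}\bar v_i$. Its component in $E_i$ has norm at most

$$C\epsilon n^{-r}\rho^{J+1-i}\le C\epsilon(ne^{\ell_i})^{-r},$$

and its entry at the fixed coordinate $j_0$ is $O(\epsilon)$. By (S9), $\|\theta\|_{(r)}\le C\epsilon$.

For $q=0$, the last inequality in (S7) follows from $S\succeq I$. For $q>0$, the orthogonality of $g$ to each $E_i$ gives

$$S^{-1}g=\Big[g-g_{j_0}\{1-(\mathbf A^{-1})_{00}\}\mathbf e_{j_0}\Big]+g_{j_0}\sum_{i=1}^J(\mathbf A^{-1})_{0i}\bar v_i .$$

The bracket is $g$ with one entry shrunk, since $0<(\mathbf A^{-1})_{00}\le1$. The $i$th term of the sum has norm at most $C\epsilon n^{-q}\rho^i\le C\epsilon(ne^{\ell_i})^{-q}$. Another use of (S9) completes the proof of (S7).

Finally, $\langle g,\theta\rangle=g_{j_0}\epsilon_1\sqrt a\,\|v_J\|(\mathbf A^{-1})_{0J}$ has the sign of $g_{j_0}$. By (S8) and (S11),

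$$|\langle g,\theta\rangle|\ge c\,\epsilon^2n^{-\nu}\rho^J\ge c\,\epsilon^2\Psi_n(\nu)^{1/2}. \tag{S12}$$

*Step 4. The conditional law of the two ends of the chain.* We now use the prior without conditioning on $\mathcal V$. Stack the $n$ observations, so that each $w_i$ is a vector in $\mathbb R^n$. Let $\xi,y\in\mathbb R^n$ contain the observed values of $Z_{j_0}$ and $Y$. Let the $n\times p_i$ matrix $\mathbf X_i$ contain the scores in an orthonormal basis of $E_i$. The remaining components of $Z$ are independent noise and can be discarded.

Integrate out $v_i$. Given $w_0,\dots,w_J$, the matrices $\mathbf X_i$ are independent, and the columns of $\mathbf X_i$ are independent with law

$$N(0,I+aff^{\mathrm T}/p_i),\qquad f=w_{i-1}-w_i .$$

Put $\mathbf W_i=\mathbf X_i\mathbf X_i^{\mathrm T}/p_i-I$. Up to a term free of $f$, the log likelihood of $\mathbf X_i$ is

$$H_i(f)=\frac{p_i}2\phi(z)+\frac a2\,\frac{f^{\mathrm T}\mathbf W_if}{1+z},\qquad z=\frac{a\|f\|^2}{p_i},\qquad \phi(z)=\frac z{1+z}-\log(1+z).$$

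Thus, under $Q_+$, the conditional law $\pi$ of $(\xi,w_0,\dots,w_J,y)$ given $\mathbf X_1,\dots,\mathbf X_J$ has density proportional to $e^{-U}$, where

$$U=\frac12\sum_{i=0}^J\|w_i\|^2+\frac12\|\xi+\epsilon_0\sqrt a\,w_0\|^2+\frac12\|y+\epsilon_1w_J\|^2-\sum_{i=1}^JH_i(w_{i-1}-w_i).$$

Let $\mathcal G=\{\max_i\|w_i\|\le3\sqrt n\}$. Gaussian concentration gives $\mathrm P(\mathcal G^c)\le(J+1)e^{-n/4}$. For $p\ge n$, all singular values of an $n\times p$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt p$, with probability at least $1-2e^{-n/2}$ (Davidson and Szarek (2001, Theorem II.13)).

Conditionally on the $w_i$, the matrix $\mathbf X_i$ is such a matrix multiplied by $(I+aff^{\mathrm T}/p_i)^{1/2}$, and $\|f\|^2\le36n$ on $\mathcal G$. Hence the event

$$\mathcal W=\big\{\|\mathbf W_i\|\le C\sqrt{n/p_i}\ \text{ for all }i\big\}$$

has probability tending to one, with $C$ depending only on $\lambda$.

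*Step 5. Indistinguishability.* We modify $H_i$ so that its Hessian is small everywhere. Fix a smooth function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Define $\widetilde H_i$ by replacing $\phi$ with

$$\phi_i(z)=\phi(z)\chi(z/z_i),\qquad z_i=36an/p_i .$$

We have $|\phi(z)|\le z^2/2$, $|\phi'(z)|\le z$ and $|\phi''(z)|\le1$. The Hessian of the first term of $\widetilde H_i$ therefore has norm at most

$$a\{|\phi_i'(z)|+2z|\phi_i''(z)|\}\le Cn/p_i .$$

Direct differentiation shows that $x\mapsto x^{\mathrm T}\mathbf Wx/(1+\|x\|^2)$ has Hessian of norm at most $20\|\mathbf W\|$. The second term of $\widetilde H_i$ thus has Hessian of norm at most $10a\|\mathbf W_i\|$. On $\mathcal W$, it follows that

$$\sup_f\|\nabla^2\widetilde H_i(f)\|\le C_2\sqrt{n/p_i}\le C_2A_0^{-1/2}e^{-\ell_i/2}, \tag{S13}$$

where $C_2$ depends only on $\lambda$.

On $\mathcal W$, let $\widetilde U$ be the modified potential and $\widetilde\pi\propto e^{-\widetilde U}$. The function $\widetilde U$ is even. It differs from the standard Gaussian potential by nearest-neighbor terms whose Hessians have norm $O(\epsilon+A_0^{-1/2})$, and each variable occurs in at most two of these terms. Choose $A_0\ge4C_2^2$ large and then $\epsilon$ small, so that $\nabla^2\widetilde U\succeq I/2$.

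Apply Lemma S3 to the chain $(\xi,w_0,\dots,w_J,y)$. Its end couplings are $\epsilon_0\sqrt a$ and $\epsilon_1$, and the others are bounded by (S13). Under $\widetilde\pi$, the TV distance between the laws of $(\xi,y)$ and $(\xi,-y)$ is therefore at most

$$4\sqrt{an}\,\epsilon_0\epsilon_1\prod_{i=1}^Je^{-\ell_i/2}\le4\sqrt a\,\epsilon^2,$$

by (S8).

The potentials $U$ and $\widetilde U$ agree on $\mathcal G$, so $\pi$ and $\widetilde\pi$ have the same conditional law on $\mathcal G$. Hence

$$\mathrm{TV}(\pi,\widetilde\pi)\le\pi(\mathcal G^c)+\widetilde\pi(\mathcal G^c).$$

The first term has expectation $\mathrm P(\mathcal G^c)=o(1)$. Under $\widetilde\pi$, evenness and (F1) give $\mathrm E\|w_i\|\le\sqrt{2n}$, so (F3) bounds the second term by $(J+1)e^{-n/4}$.

The matrices $\mathbf X_i$ have the same joint law under $Q_+$ and $Q_-$. Averaging over them gives

$$\mathrm{TV}(Q_+,Q_-)\le\mathrm P(\mathcal W^c)+2\,\mathrm E\{1_{\mathcal W}\mathrm{TV}(\pi,\widetilde\pi)\}+4\sqrt a\,\epsilon^2\le4\sqrt a\,\epsilon^2+o(1).$$

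*Step 6. Conclusion.* Condition the prior on $\mathcal V$. This changes each mixture by $o(1)$ in TV distance, so for small $\epsilon$ the conditioned mixtures are within distance $1/2$. Their components satisfy (S7). Their targets have opposite signs and satisfy (S12). Under one of the two mixtures, any estimator fails to have the correct sign with probability at least $1/4$. Its maximal mean squared error is therefore at least $c\Psi_n(\nu)$. ∎

**Proof of Corollary 1.** Consider coefficients of the form $\theta_j(t)=\theta_j^0f(t)$, where $\theta^0$ is a real sequence and $\|f\|=1$. Their linear span is dense, so $\mathcal A$ is nonzero on one of them. By the Hahn–Banach theorem, there are such an $f$ and a linear functional $\Lambda$ of norm one for which

$$\Lambda\{\mathcal A(\theta^0f)\}=\langle g,\theta^0\rangle\quad\text{for all }\theta^0,$$

with $g$ square summable and nonzero. Multiply the real response in Proposition S1, with $q=0$, by $f(t)$. The resulting laws belong to $\mathcal P_r$. Applying $\Lambda$ to an estimator of $\mathcal A\theta$ gives an estimator of $\langle g,\theta^0\rangle$ with no larger error. ∎

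**Proof of the lower bounds in Theorems 1 and 2.** Theorem 2(b) follows from Proposition S1, with responses constant in $t$. In Theorem 1(b) we have $u>0$, so $\theta\mapsto\beta$ is continuous and nonzero by (2.3). Corollary 1, whose proof uses only Gaussian laws, then applies.

For the remaining bounds, take Gaussian data with $S=\lambda_-I$, with $Y$ constant in $t$ and error variance $\sigma^2$. For Theorem 1(a) and (c), let $\theta_j=\pm\epsilon/\sqrt n$ for $j\le K=\lceil n^{1/(2r+1)}\rceil$, and let $\theta_j=0$ otherwise. Then

$$\|\theta\|_{(r)}\le\epsilon K^{r+1/2}/\sqrt n\le R$$

for small $\epsilon$. Changing one sign gives a divergence of $2\lambda_-\epsilon^2/\sigma^2$ between the laws of the sample. By Assouad's argument (Tsybakov (2009, Section 2.7)), every estimator of each $\theta_j$, $j\le K$, has risk at least $c/n$ on average over the signs.

Project $\widehat\beta$ on the orthogonal terms of (2.2), and use $\mathcal I^{d_2}1\ne0$. Its maximal risk is then at least $cn^{-1}\sum_{j\le K}j^{-2u}\ge c\Phi_n$.

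For Theorem 2(a), apply the same two-point comparison to $\theta=\pm\epsilon n^{-1/2}\mathbf e_{j_0}$, where $g_{j_0}\ne0$. Both laws belong to $\mathcal P_{r,q}$, because $S^{-1}g=g/\lambda_-$. ∎
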